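# The sample complexity of the deterministic information bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression schemes are usually designed from samples rather than from a known distribution. Strouse and Schwab introduced the deterministic information bottleneck (DIB), together with a family of cost functions running from the DIB ($\alpha=0$) to the original information bottleneck (IB, $\alpha=1$). They suggested that intermediate $\alpha$ might help with finite data. Here we determine how well each member of this family can be learned from $n$ samples on $N$ input symbols, $3\le N\le n$. Fix a tradeoff $\beta>1$ and a label alphabet with at least three symbols, and leave the number of clusters unrestricted. Then the minimax excess cost is, up to constant factors and uniformly in $\alpha$,

$$\frac1{\sqrt n}+\frac{N}{an}\Big(1+\log\frac{a^3n}{N}\Big)^2,\qquad a=\max\{\alpha,(N/n)^{1/3}\}.$$

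The second term is $(N/n)^{2/3}$ for the DIB and $(N/n)\log^2(en/N)$ for the IB. Global minimization on a lightly smoothed histogram attains this rate, so no regularization can improve its order. We also find the rate, up to logarithmic factors, for each individual input distribution whose probabilities are at most $1/4$. The main tool is an inequality showing that nearly optimal clusterings automatically have little mass near their boundaries.

## 1 Introduction

Deciding what to keep and what to discard requires experience, and experience is finite. A linguist grouping words by topic has seen most words only a few times. A retailer grouping customers has only a short history for each. In both cases the grouping will be judged on data that has not yet arrived.

The information bottleneck (Tishby, Pereira and Bialek, 1999) describes such tasks as compressing an input $X$ into a cluster $T$ while keeping information about a label $Y$. It charges $I(X;T)$ for the compression. Strouse and Schwab (2016) charge $H(T)$ instead, which turns the soft clustering of the IB into a hard one. They raise two questions about finite data. Does the DIB have learning guarantees like those known for the IB? And is the interpolation between the two costs a useful regularizer?

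A natural guess is that the DIB behaves like classification. It makes one hard decision for each of $N$ symbols, and learning $N$ hard decisions from $n$ samples ordinarily costs $\sqrt{N/n}$.

In this paper we show that, for a fixed label alphabet and tradeoff, the cost of those decisions is $(N/n)^{2/3}$. The upper bound needs no assumption on the source. The lower bound applies to every learning method. We follow the rate through the whole interpolating family, and then ask which input distributions make the DIB harder to learn than the IB.

## 2 The generalized information bottleneck

Let $p(x,y)$ be a distribution on alphabets of sizes $N$ and $M$. An encoder $q(t|x)$ may use any finite number of clusters, and $T\leftrightarrow X\leftrightarrow Y$ is a Markov chain. The cost of Strouse and Schwab is

$$L_\alpha[q]=H(T)-\alpha H(T|X)-\beta I(T;Y),\qquad 0\le\alpha\le1 .$$

We take $\beta>1$, since otherwise a single cluster is optimal. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $\beta$ and $M$ and may change from line to line.

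It is convenient to add the constant $\beta H(Y)$ and work with

$$J(q;p)=H(T)-\alpha H(T|X)+\beta H(Y|T),\qquad V(p)=\min_qJ(q;p).$$

The *excess cost* of $q$ is $\mathcal E(q)=J(q;p)-V(p)=L_\alpha[q]-\min L_\alpha$.

The usual iterative algorithm alternates between the encoder and the cluster statistics, and we separate them in the same way. A *codebook* $\theta$ consists of positive cluster probabilities $\pi_t$ and decoders $r_t(y)$, which are distributions on the labels. Write $\lambda_t(y)=-\log r_t(y)$. For a probability vector $q$ on the clusters, let

$$\ell_\theta(q,y)=\sum_tq_t\big[-\log\pi_t+\alpha\log q_t+\beta\lambda_t(y)\big].$$

Averaging over the source gives

$$\Phi(q,\theta;p)\equiv\sum_{x,y}p(x,y)\,\ell_\theta(q(\cdot|x),y)=J(q;p)+D_{\rm KL}[q(t)\,\|\,\pi]+\beta\sum_tq(t)D_{\rm KL}[q(y|t)\,\|\,r_t].\tag{1}$$

So $\Phi\ge J$, with equality when $\theta$ is the encoder's own codebook.

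For a label distribution $u$, give cluster $t$ the score $s_t(u)=-\log\pi_t+\beta\langle u,\lambda_t\rangle$. The minimum of $\sum_yu(y)\ell_\theta(q,y)$ over $q$, and its minimizer, are

$$G_\theta(u)=-\alpha\log\sum_te^{-s_t(u)/\alpha},\qquad q_\theta(t|u)=e^{(G_\theta(u)-s_t(u))/\alpha}.\tag{2}$$

At $\alpha=0$, $G_\theta$ is the smallest score and $q_\theta$ picks the first cluster attaining it. Writing $u_x=p(\cdot|x)$, we have

$$V(p)=\min_\theta\sum_xp(x)\,G_\theta(u_x).\tag{3}$$

We also write $q_\theta$ for the encoder $x\mapsto q_\theta(\cdot|u_x)$, and set

$$\Delta(q,\theta)=\Phi(q,\theta;p)-V(p)\ \ge\ \mathcal E(q),\qquad \Delta(\theta)=\Delta(q_\theta,\theta).$$

## 3 Learning the bottleneck from samples

A learner sees $n$ independent pairs from $p$ and returns an encoder $\hat q$. Its best possible guarantee is

$$\mathcal E^*_\alpha(n,N)=\inf_{\text{learners}}\ \sup_p\ \mathbb E\,\mathcal E(\hat q).$$

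Our learner is the obvious one, with a little smoothing.

> **Algorithm 1: the smoothed plug-in method.**
>
> 1. Given $\alpha$, $\beta$, $\tau\in(0,\frac12]$ and the empirical distribution $\hat p$, set $\tilde p(x,y)=(1-\tau)\hat p(x,y)+\tau\hat p(x)/M$.
> 2. Among the global minimizers of $J(\cdot\,;\tilde p)$, take one, $\hat q$, with the fewest clusters. Let $\hat\theta$ be its codebook under $\tilde p$.
> 3. Encode unseen symbols by $q_{\hat\theta}(\cdot\,|\,\text{uniform})$.

**Theorem 1.** *Fix $\beta>1$ and $M\ge3$. For $n\ge N\ge3$ and $\alpha\in[0,1]$, put*

$$\varepsilon=\frac Nn,\qquad a=\max\{\alpha,\varepsilon^{1/3}\},\qquad \Psi=\frac\varepsilon a\Big(1+\log\frac{a^3}\varepsilon\Big)^2 .$$

*Then*

$$c\,(n^{-1/2}+\Psi)\le\mathcal E^*_\alpha(n,N)\le C\,(n^{-1/2}+\Psi).$$

*Algorithm 1 with $\tau=\varepsilon/2$ attains the upper bound.*

To see where the cube root comes from, place the symbols in a set of mass $m$, at distance $\delta$ on either side of a cluster boundary. We cannot tell their sides apart if $m\delta^2\lesssim N/n$, and guessing costs $m\delta$. In classification one may take $m$ of order one, which gives $\sqrt{N/n}$.

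In the DIB this configuration is unstable. Moving all of these symbols into one cluster costs about $m\delta$, but gains about $m^2$ from the concavity of entropy. An optimal boundary can therefore pass between them only if $m\lesssim\delta$. The worst case is $m\approx\delta\approx(N/n)^{1/3}$.

The next lemma makes this instability precise for all encoders at once.

**Lemma 1 (automatic margin).** *For every source, encoder $q$, codebook $\theta$ and $\sigma\in(0,1]$,*

$$\sum_{x,y,t}p(x,y)\,q(t|x)\big(1-q(t|x)\big)\,w_t(y)\le\Delta(q,\theta)+C(\alpha^2+\sigma^2),$$

*where $w_t(y)=\min\{1,\sigma e^{\lambda_t(y)/2}\}$.*

Mass near a boundary can be randomized between clusters at little cost in $\Delta$, so the lemma limits how much of it there can be. The weight $w$ strengthens the limit between clusters with very different decoders, where mistakes are most expensive. This is what identifies the logarithmic factor in Theorem 1. The proofs are in Sections 7 and 8.

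## 4 Comparison of IB and DIB

At the two ends of the family, Theorem 1 gives the following orders of magnitude.

| | Excess cost | Samples for a small excess $\xi$ |
|---|---|---|
| DIB | $n^{-1/2}+(N/n)^{2/3}$ | $\xi^{-2}+N\xi^{-3/2}$ |
| IB | $n^{-1/2}+(N/n)\log^2(en/N)$ | $\xi^{-2}+N\xi^{-1}\log^2(1/\xi)$ |

Three features stand out. First, the DIB is strictly harder to learn when $n^{1/4}\ll N\ll n$. Second, taking $L_\alpha$ as the *goal* reduces $\Psi$ by more than a constant factor exactly when $\alpha\gg(N/n)^{1/3}$. Third, using $L_\alpha$ as a *means* of minimizing the DIB cost cannot improve the worst-case order. The lower bound covers every such procedure, and Algorithm 1 already attains it at $\alpha=0$.

The hard sources have two common symbols that nearly determine the label, and many rare symbols close to the boundary between the two resulting clusters. This is quite different from the nearly uniform inputs in the experiments of Strouse and Schwab, so we next fix the input distribution $\mu$.

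Let $\mathcal E^*_\alpha(n,\mu)$ be the minimax excess over sources with marginal $\mu$, for learners who may know $\mu$. Let $F(k)=\sum_{x:\,n\mu_x\le k}\mu_x$ be the mass of the symbols expected to appear at most $k$ times. Define

$$\Gamma=\sup_{k\ge1}\ \frac{F(k)}{k\,\big(\alpha+k^{-1/2}+F(k)\big)} .$$

**Theorem 2.** *Fix $\beta>1$ and $M\ge3$. For all $n\ge1$, $\alpha\in[0,1]$ and finitely supported $\mu$ with $\max_x\mu_x\le1/4$,*

$$c\,(n^{-1/2}+\Gamma)\le\mathcal E^*_\alpha(n,\mu)\le C\,\big(n^{-1/2}+\Gamma\log^5(2n)\big).$$

*Algorithm 1 with $\tau=1/(2n)$ attains the upper bound. It needs neither knowledge of $\mu$ nor the restriction on $\max_x\mu_x$.*

For uniform inputs with $N\le n$, we get $\Gamma\asymp N/n$ for every $\alpha$. There the IB and DIB are equally easy, up to logarithms. For $\alpha$ to change $\Gamma$ substantially, there must be symbols that are individually well sampled ($k\gg1$) but collectively rare ($F(k)\ll1$).

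For binary labels, both upper bounds still hold. The lower bounds we prove in that case are $c\Psi-Cn^{-1/2}$ and $c\Gamma-Cn^{-1/2}$.

## 5 Related work

Shamir, Sabato and Tishby (2010) bounded the difference between empirical and true information terms in the IB. Their bounds decay as $n^{-1/2}$ up to logarithms. Those for a fixed encoder are free of $N$, while those holding for all encoders at once depend on the input distribution. Vera, Piantanida and Rey Vega (2018) give related bounds of order $\log n/\sqrt n$, assuming lower bounds on the input and decoder probabilities.

Ni et al. (2022) and Martini and Nemenman (2023) extend this type of analysis to the interpolating family, and obtain somewhat tighter bounds at the deterministic end. We study a different quantity, the excess cost of the learned encoder. For it, matching upper and lower bounds give the opposite ordering.

Fast rates for hard decisions usually *assume* a margin condition, as in classification (Mammen and Tsybakov, 1999) and vector quantization (Levrard, 2015). The exponent $2/3$ is the familiar one for a linear margin condition. Here that condition comes from the cost function itself. Its qualitative ancestor is the fact that optimal quantizers put no mass on cell boundaries (Graf and Luschgy, 2000). Fast rates from entropy regularization are also known for contextual bandits (Zhao et al., 2024).

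The proof of Lemma 1 combines two known devices. One is rounding by exponential clocks, as in the functional representation of Li and El Gamal (2018). The other is the variational bound on selection bias used by Russo and Zou (2016). Our lower bounds use the standard priors of Le Cam and Assouad. The main work there is to control the global optimum of the nonconvex cost.

## 6 Discussion

We have found the worst-case learning rate of the bottleneck family in $N$, $n$ and $\alpha$, for fixed $\beta>1$ and fixed $M\ge3$. The preference of the DIB for large clusters acts as a regularizer in its own right, as strong as setting $\alpha=(N/n)^{1/3}$.

There are two limitations. We have not optimized the dependence on $\beta$ and $M$, which matters when the label alphabet is also large. And our guarantees concern global minimizers. We make no claim about the local optima found by the iterative algorithm.

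## 7 Appendix: derivation of the upper bounds

### 7.1 Optimal encoders

**Lemma 2.** *Every source has an optimal encoder with at most $N$ clusters. Take an optimal encoder with the fewest clusters, and let $\theta$ be its codebook. Then $q(\cdot|x)$ attains $G_\theta(u_x)$ whenever $p(x)>0$. If $\alpha\le\frac12$, its decoders are more than $1/(2\beta)$ apart in total variation, so there are at most $K=K(\beta,M)$ of them.*

*Proof.* Write $J=(1-\alpha)H(T)+\alpha I(X;T)+\beta H(Y|T)$. With the posteriors $q(x|t)$ fixed, this is concave on the polytope of weights $\pi\ge0$ with $\sum_t\pi_tq(x|t)=p(x)$. A vertex has at most $N$ nonzero weights, and compactness gives a minimizer. If $q(\cdot|x)$ did not attain $G_\theta(u_x)$, we could lower $\Phi$, and hence $J$, by (1).

Now merge two clusters whose total mass is $b$ and whose decoders are at distance $d$. Conditionally on their union, let $B$ indicate which of the two occurred. The cost rises by at most $b[-(1-\alpha)H(B)+\beta I(B;Y)]$. The channel from $B$ to $Y$ is a degraded erasure channel with erasure probability $1-d$, so $I(B;Y)\le dH(B)$. Minimality forces $d>(1-\alpha)/\beta$. ∎

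### 7.2 Proof of Lemma 1

The left side is at most 1, so assume $\alpha\le\frac12$. Let $E_t$ be independent unit exponentials, and define the hard encoder $f(x)=\arg\min_tE_t/q(t|x)$. Then $f(x)=t$ with probability $q(t|x)$. Given this event, $E_t$ is exponential with mean $q(t|x)$.

Let $P_E$ be the law of $(f(X),Y)$ for fixed clocks. We have $J(f;p)\ge V(p)$ and $\mathbb E\,\Phi(f,\theta;p)=\Phi(q,\theta;p)+\alpha H(T|X)$. Since $\beta\ge1$, (1) gives

$$\mathbb E\,D_{\rm KL}[P_E\,\|\,\pi_tr_t(y)]\le\Delta(q,\theta)+\alpha H(T|X).$$

With $\gamma_E$ denoting Euler's constant, take the test function

$$\phi(t,y)=-\alpha(\log E_t+\gamma_E)+w_t(y)(1-E_t).$$

By the conditional law of $E_t$, the mean $\mathbb E\sum P_E\,\phi$ equals $\alpha H(T|X)$ plus the left side of the lemma. The variational formula for relative entropy and Jensen's inequality give

$$\mathbb E\sum P_E\,\phi\le\mathbb E\,D_{\rm KL}[P_E\,\|\,\pi_tr_t(y)]+\log\sum_{t,y}\pi_tr_t(y)\,\mathbb Ee^{\phi(t,y)} .$$

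The two copies of $\alpha H(T|X)$ cancel. Finally, with $w=w_t(y)\in[0,1]$,

$$\mathbb Ee^{\phi}=e^{w-\alpha\gamma_E}(1+w)^{\alpha-1}\int_0^\infty v^{-\alpha}e^{-v}\,dv\le1+C(\alpha^2+w^2),$$

because this smooth function has value 1 and zero gradient at $\alpha=w=0$. Since $\sum_{t,y}\pi_tr_t(y)w_t(y)^2\le M\sigma^2$, the lemma follows. ∎

### 7.3 Distance to the best encoder for a codebook

Fix $(q,\theta)$ with positive decoders, and write $\Delta=\Delta(q,\theta)$. Define

$$\rho_x=\sum_yu_x(y)\,\ell_\theta(q(\cdot|x),y)-G_\theta(u_x)\ge0 .$$

Then $\Delta=\Delta(\theta)+\sum_xp(x)\rho_x$. For $\alpha>0$, we also have $\rho_x=\alpha D_{\rm KL}[q(\cdot|x)\|q_\theta(\cdot|x)]$.

For each $x$ and $t$, put

$$\bar q=\tfrac12(q+q_\theta),\qquad \kappa=|q-q_\theta|,\qquad v=\bar q(1-\bar q).$$

These satisfy

$$\sum_tv\le1,\qquad\kappa\le4v,\qquad\alpha\sum_t\frac{\kappa^2}v\le12\rho_x ,\tag{4}$$

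where terms with $v=0$ are omitted. For the last bound, note that

$$\sum_t\kappa^2/\bar q\le4\sum_t(\sqrt q-\sqrt{q_\theta})^2\le4D_{\rm KL}[q\|q_\theta],$$

and that $1/v=1/\bar q+1/(1-\bar q)$. At most one $t$ has $\bar q_t>\frac12$. For that one, Cauchy–Schwarz gives $\kappa_t^2/(1-\bar q_t)\le\sum_{t'\ne t}\kappa_{t'}^2/\bar q_{t'}$.

Since $\Phi$ is convex in the encoder, $\Delta(\bar q,\theta)\le\Delta$. Lemma 1 therefore gives

$$\sum_{x,y,t}p(x,y)\,v\,w_t(y)\le\Delta+C(\alpha^2+\sigma^2).\tag{5}$$

Using $w\ge\sigma$ and optimizing $\sigma$, we get $\sum_{x,t}p(x)v\le C(\alpha+\sqrt\Delta)$. It follows that

$$\sum_{x,t}p(x)\,\kappa\le C\sqrt\Delta .\tag{6}$$

Indeed, if $\alpha\le\sqrt\Delta$, use $\kappa\le4v$. Otherwise, Cauchy–Schwarz and (4) bound the square of the left side by $C\alpha\cdot12\Delta/\alpha$.

### 7.4 Splitting the sampling error

Let $h_\theta(x,y)=\ell_\theta(q_\theta(\cdot|x),y)$. Directly from the definitions,

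$$\ell_\theta(q(\cdot|x),y)-h_\theta(x,y)=\rho_x+\beta\sum_t\big(q(t|x)-q_\theta(t|x)\big)\big(\lambda_t(y)-\langle u_x,\lambda_t\rangle\big).\tag{7}$$

Now let $(q,\theta)=(\hat q,\hat\theta)$ be the output of Algorithm 1. Put $\Lambda=\log(M/\tau)$, so that $\lambda_t(y)\le\Lambda$. In both theorems $\Lambda\le\log(2Mn)$. Each $\hat q(\cdot|x)$ attains $G_{\hat\theta}(u)$ for some label distribution $u$, and changing $u$ moves any score by at most $\beta\Lambda$. Hence $\rho_x\le2\beta\Lambda$.

With $d(x,y)=\hat p(x)u_x(y)-\hat p(x,y)$, equation (7) gives

$$\Phi(\hat q,\hat\theta;p)-\Phi(\hat q,\hat\theta;\hat p)=D_1+D_2+D_3,$$

where

$$D_1=\sum_{x,y}(p-\hat p)h_{\hat\theta},\qquad D_2=\sum_x(p(x)-\hat p(x))\rho_x,\qquad |D_3|\le\beta\sum_{x,y,t}|d(x,y)|\,\kappa\,\lambda_t(y).$$

To bound the empirical cost, take an optimal pair for $p$ and replace each decoder $r$ by $(1-\tau)r+\tau/M$. This raises its cost under $p$ by at most $2\beta\tau$, and the resulting pair competes with $(\hat q,\hat\theta)$ under $\tilde p$. For either pair, switching between $\hat p$ and $\tilde p$ changes $\Phi$ by at most $\beta\tau\Lambda$. Since $\mathbb E\hat p=p$, we get $\mathbb E\,\Phi(\hat q,\hat\theta;\hat p)\le V(p)+C\tau\Lambda$. Therefore

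$$\mathbb E\,\mathcal E(\hat q)\le\mathbb E\Delta\le\mathbb E[D_1+D_2+D_3]+C\tau\Lambda .\tag{8}$$

We bound each $D_i$ by $\Delta/8$ plus an error term.

### 7.5 The cost of choosing a codebook

**Lemma 3.** *Let $\Theta$ contain the codebooks with $\lambda\le\Lambda\le\log(2Mn)$, restricted to at most $K$ clusters if $\alpha\le\frac12$. Then*

$$\mathbb E\sup_{\theta\in\Theta}\Big[\sum(p-\hat p)h_\theta-\tfrac18\Delta(\theta)\Big]\le Cn^{-1/2}.$$

By Lemma 2, $\hat\theta\in\Theta$. So $\mathbb ED_1\le\mathbb E\Delta/8+Cn^{-1/2}$.

In the proof, the metric entropy of a class at scale $\eta$ is the logarithm of its $\eta$-covering number. We use three standard facts from van der Vaart and Wellner (1996).

- **(a)** Functions on $[0,1]^M$ whose partial derivatives of order at most $M$ are bounded by $B$ have sup-norm metric entropy at most $CB/\eta$ (Theorem 2.7.1).
- **(b)** For any monotone $\psi:\mathbb R\to[0,1]$, the compositions of $\psi$ with affine functions on $\mathbb R^M$ have $L^2(Q)$ metric entropy at most $C\log(2/\eta)$. This holds for $\eta\le1$ and all probability measures $Q$ (Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18).
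- **(c)** By symmetrization and Dudley's bound, $\mathbb E\sup_f|\sum(p-\hat p)f|\le Cn^{-1/2}\,\mathbb E\int_0^{\hat s}\sqrt{1+\mathsf H(\eta)}\,d\eta$. Here $\mathsf H$ is the $L^2(\hat p)$ metric entropy and $\hat s^2=\sup_f\sum\hat pf^2$ (Lemma 2.3.1, Corollary 2.2.8).

*Proof.* **Metric entropy.** Extend (2) to $u\in[0,1]^M$. Subtracting the constant $G_\theta(0)$, which depends only on $\pi$, turns $h_\theta$ into

$$\bar h_\theta(u,y)=G_\theta(u)-G_\theta(0)+\beta\sum_tq_\theta(t|u)\big(\lambda_t(y)-\langle u,\lambda_t\rangle\big),$$

evaluated at $u=u_x$. For $j\ge1$, let $\mathcal H_j$ contain these functions for codebooks with $\lambda\le j+\log M$, with the same restriction on the number of clusters. They are bounded by $Cj$. We claim that their $L^2(Q)$ metric entropy is at most $Cj^C/\eta$ for every $Q$.

If $\alpha>\frac12$, the derivatives of $G_\theta$ of order $k$ are $-\alpha(-\beta/\alpha)^k$ times joint cumulants of the coordinates of $\lambda_T$, where $T\sim q_\theta(\cdot|u)$. They are therefore $O(j^k)$. Since $\bar h_\theta=G_\theta-G_\theta(0)+\partial_yG_\theta-\langle u,\nabla G_\theta\rangle$, fact (a) proves the claim.

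If $\alpha\le\frac12$, there are at most $K(M+1)$ parameters. The quantity $e^{-G_\theta(u)}$ is the $\ell^{1/\alpha}$ norm of $(\pi_te^{-\beta\langle u,\lambda_t\rangle})_t$, and is at least $e^{-Cj}$. So $G_\theta$ is $e^{Cj}$-Lipschitz in the parameters. A parameter grid thus covers both $G_\theta$ and the factors involving $\lambda_t$, with metric entropy $C(j+\log(1+1/\eta))$.

For the remaining factors, write

$$q_\theta(t|u)=\Big(1+\sum_{t'\ne t}(b_{t'}^{-1}-1)\Big)^{-1},\qquad b_{t'}=\big(1+e^{(s_t(u)-s_{t'}(u))/\alpha}\big)^{-1}.$$

This expression is 1-Lipschitz in each $b_{t'}\in[0,1]$. At $\alpha=0$ the same formula holds with indicators of half-spaces as the $b_{t'}$. Fact (b) completes the claim.

Consequently, consider any subclass of $\mathcal H_{j+1}-\mathcal H_j$ whose second moments under $p$ are at most $s^2$. Applying (c) to the squares of its members gives $\mathbb E\hat s^2\le s^2+Cj^Cn^{-1/2}$. Applying (c) again gives

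$$\mathbb E\sup_f\Big|\sum(p-\hat p)f\Big|\le Cj^Cn^{-1/2}\big(s^2+n^{-1/2}\big)^{1/4}.\tag{9}$$

**Good codebooks.** Suppose $\Delta(\theta)\le\xi\le1$, and let $j_*=\lceil\Lambda\rceil$. For $1\le j<j_*$, form $\theta_j$ by replacing each $r_t$ with $(1-e^{-j})r_t+e^{-j}/M$. Put $\theta_{j_*}=\theta$. Then $\bar h_{\theta_j}\in\mathcal H_j$.

Let $g_j(x,y)=\ell_{\theta_j}(q_\theta(\cdot|x),y)$. Pointwise $g_j\le h_\theta+2\beta e^{-j}$, while the mean of $g_j$ is at least $V(p)$. Hence both $\|g_j-h_\theta\|_{L^1(p)}$ and $\Delta(q_\theta,\theta_j)$ are at most $C(\xi+e^{-j})$. Applying (6) and (7) to the pair $(q_\theta,\theta_j)$ gives

$$\|g_j-h_{\theta_j}\|_{L^1(p)}\le Cj\sqrt{\xi+e^{-j}} .$$

The increment $h_{\theta_{j+1}}-h_{\theta_j}=\bar h_{\theta_{j+1}}-\bar h_{\theta_j}$ is bounded by $Cj$. Its second moment is therefore at most $Cj^2\sqrt{\xi+e^{-j}}$. Summing (9) over the increments, and using (c) for $\mathcal H_1$,

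$$\mathbb E\sup_{\Delta(\theta)\le\xi}\Big|\sum(p-\hat p)h_\theta\Big|\le\frac C{\sqrt n}\Big(1+\sum_{j<j_*}j^C\big(\xi+e^{-j}+n^{-1}\big)^{1/8}\Big).$$

This is at most $Cn^{-1/2}$ when $\xi=(\log 2Mn)^{-C'}$ for a large enough constant $C'$.

**Other codebooks.** Let $Z=\sup_\Theta|\sum(p-\hat p)\bar h_\theta|$. Fact (c) gives $\mathbb EZ\le Cj_*^Cn^{-1/2}$. Changing one sample moves $Z$ by at most $Cj_*/n$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le Cj_*^2/n$. Codebooks with $\Delta(\theta)>\xi$ thus contribute at most

$$\mathbb E(Z-\xi/8)_+\le2\,\mathbb EZ^2/\xi\le Cn^{-1/2}.\qquad∎$$

### 7.6 The upper bound in Theorem 1

Put $z=a^3/\varepsilon\ge1$ and $B=(1+\log z)^2/a$, so that $\Psi=\varepsilon B$. Here $\Lambda=\log(2M/\varepsilon)$. We first check that

$$\Lambda\le CB,\qquad\frac{\lambda^2}{\max\{\alpha,w/z\}}\le CB\quad\text{for }0\le\lambda\le\Lambda\text{ and }w=\min\{1,ae^{\lambda/2}\}.\tag{10}$$

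The denominator is at least $a$, because either $a=\alpha$ or $z=1$. If $a>\varepsilon^{0.3}$, then $\Lambda\le C(1+\log z)$, and both claims follow.

If $a\le\varepsilon^{0.3}$, then $\Lambda\le C/a$, which is the first claim. For the second there are three cases.

- If $\lambda\le4(1+\log z)$, the ratio is at most $16B$.
- If $\lambda$ is larger and $w<1$, then $w/z\ge ae^{\lambda/4}$, so the ratio is at most $C/a$.
- If $w=1$, the ratio is at most $\Lambda^2z\le\Lambda^2\varepsilon^{0.2}/a\le C/a$.

Next, summing over the support of $p$, let

$$W=\sum_{x,y}\frac{d(x,y)^2}{p(x,y)},\qquad W'=\sum_x\frac{(p(x)-\hat p(x))^2}{p(x)} .$$

Computing variances gives $\mathbb EW\le M\varepsilon$ and $\mathbb EW'\le\varepsilon$. Since $\rho_x\le2\beta\Lambda$,

$$D_2\le\tfrac18\sum_xp(x)\rho_x+4\beta\Lambda W'\le\tfrac18\Delta+CBW'.$$

For $D_3$, take $\sigma=a$ and use the weights $\omega=\alpha\kappa^2/v+v\,w_t(y)/z$. By (4) and (5),

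$$\sum_{x,y,t}p(x,y)\,\omega\le13\Delta+C\varepsilon/a,\qquad\frac{\kappa^2}\omega\le\frac{16v}{\max\{\alpha,w_t(y)/z\}} .$$

Cauchy–Schwarz, (10) and $\sum_tv\le1$ now give

$$|D_3|\le\beta\Big(\sum p\,\omega\Big)^{1/2}\Big(\sum\frac{d^2\kappa^2\lambda^2}{p\,\omega}\Big)^{1/2}\le C\sqrt{(\Delta+\varepsilon/a)BW}\le\tfrac18\Delta+CB(W+\varepsilon).$$

Substituting into (8) yields $\frac58\mathbb E\Delta\le C(n^{-1/2}+\varepsilon B)$. ∎

### 7.7 The upper bound in Theorem 2

Now $\Lambda=\log(2Mn)$. Let $k_0=C_0\Lambda$ for a large constant $C_0$. Any symbol contributes at most $C\Lambda(p(x)+\hat p(x))$ to $D_2+D_3$. Those with $n\mu_x\le k_0$ therefore contribute at most $C\Lambda F(k_0)\le C\Lambda^2\Gamma$ in expectation.

There are at most $n$ other symbols. By Bernstein's inequality, with probability at least $1-1/n$ they all satisfy

$$|\hat p(x,y)-p(x,y)|\le C\mu_x\sqrt{\Lambda/(n\mu_x)}\quad\text{for every }y,$$

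with $C$ independent of $C_0$. The exceptional event contributes at most $C\Lambda/n$. Outside it, and for $C_0$ large, their part of $D_2$ is at most $\Delta/8$.

Split these symbols into $g\le C\Lambda$ groups of the form $k/2<n\mu_x\le k$. One group contributes at most $C\Lambda^{3/2}k^{-1/2}U$ to $D_3$, where $U$ is the sum of $\mu_x\sum_t\kappa$ over the group. We have three bounds:

$$U\le2F(k),\qquad U^2\le C\Delta,\qquad\alpha U^2\le2F(k)\Delta .$$

The second is (6). The third follows from Pinsker's inequality and Cauchy–Schwarz. So the group contributes at most

$$\frac\Delta{8g}+C\Lambda^4\min\Big\{\frac{F(k)}{\sqrt k},\ \frac{F(k)}{k(\alpha+F(k))}\Big\}\le\frac\Delta{8g}+C\Lambda^4\Gamma .$$

Summing over the groups and using (8) proves the bound. ∎

## 8 Appendix: derivation of the lower bounds

### 8.1 The term $n^{-1/2}$

Let $M\ge3$, and let $B$ be the indicator of a set of inputs with mass in $[\frac14,\frac34]$. Such a set exists for each marginal in Theorem 2. Consider two sources in which, independently of $X$, the label equals $B$ with probability $(1\pm\delta)/\beta$ and is otherwise an erasure symbol. For any encoder,

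$$L^\pm_\alpha[q]\ge I(X;T)-(1\pm\delta)I(T;B)\ge\mp\delta I(T;B).$$

The encoder $T=B$ costs $-\delta H(B)$ on the first source, and a single cluster costs $0$ on the second. Hence the two excess costs of any encoder sum to at least $\delta H(B)$.

The two sample distributions have relative entropy at most $Cn\delta^2$. For $\delta=c/\sqrt n$ their total variation distance is at most $\frac12$. Every learner then has expected excess at least $cn^{-1/2}$ on one of them.

It remains to prove the lower bounds $c\Psi-Cn^{-1/2}$ and $c\Gamma-Cn^{-1/2}$. A suitable weighted average of each with the bound just obtained gives the theorems.

### 8.2 A source with symbols on a boundary

From here on we use two labels, and identify a label distribution with its probability of $Y=1$. Split the inputs into sets $A_0,A_1,S$ of masses $m_0,m_1\ge\frac14$ and $m>0$. For a large parameter $R$, let $\eta=1/(1+e^R)$. The source $p_0$ has

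$$u_x=\eta\text{ on }A_0,\qquad u_x=1-\eta\text{ on }A_1,\qquad u_x=u_*\equiv\frac12+\frac{\log(m_0/m_1)}{2\beta R}\text{ on }S .$$

The point $u_*$ is chosen so that clusters with weight and decoder $(m_0,\eta)$ and $(m_1,1-\eta)$ have the same score there. Call that score $s_*$. Write $o_t=\log(r_t/(1-r_t))$ for a decoder's log-odds.

**Lemma 4.** *There are $R_0$ and $C_1$, depending only on $\beta$, with the following property. If $0<\alpha\le1$, $R\ge R_0$ and $\zeta\equiv me^{(1+\beta)R}\le1$, then $p_0$ has an optimal codebook $\theta$ with clusters $t_0,t_1$ such that*

$$o_{t_1}-o_{t_0}\ge R,\qquad s_{t_i}(u_*)\le G_\theta(u_*)+C_1(\alpha+\zeta)\quad(i=0,1).$$

*Proof.* By (3), we may treat the three sets as three symbols $0,1,*$. Take an optimal encoder with the fewest clusters, of which there are at most three. Its decoders lie in $[\eta,1-\eta]$. Write $G_0,G_1,G_*\ge0$ for the three values of $G_\theta$. Below, $o(1)$ refers to $R\to\infty$, uniformly in the other parameters for fixed $\beta$.

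*The values $G_0$ and $G_1$.* Since $\alpha\le1\le\beta$, the weighted arithmetic–geometric mean inequality gives

$$e^{-G_0}+e^{-G_1}\le\sum_t\pi_t\big[(1-r_t)^{1-\eta}r_t^\eta+(1-r_t)^\eta r_t^{1-\eta}\big]\le1 .$$

Comparison with the identity encoder gives $\sum_im_iG_i\le-\sum_im_i\log m_i+o(1)$. By Pinsker's inequality, $e^{-G_i}=m_i+o(1)$.

*Every cluster is nearly pure.* By (2), $q(t|x)\le q(t|x)^\alpha=e^{G_x-s_t(u_x)}$. Also $G_\theta$ is $\beta R$-Lipschitz, so $e^{G_*}\le5e^{\beta R}$. The posterior probability of $*$ in any cluster is therefore at most $me^{G_*}\le5\zeta e^{-R}$. Adding the three posterior probabilities gives

$$1\le(1+o(1))\big[(1-r_t)^{\beta(1-\eta)}+r_t^{\beta(1-\eta)}\big]+o(1).$$

Since $\beta>1$, either $r_t=o(1)$ or $1-r_t=o(1)$. Call these clusters type 0 and type 1.

*The decoders.* For a cluster of type 0 and large $R$,

$$\frac{q(t|1)}{q(t|0)}=\Big[e^{G_1-G_0}\Big(\frac{r_t}{1-r_t}\Big)^{\beta(1-2\eta)}\Big]^{1/\alpha}\le\Big(\frac{r_t}8\Big)^{1/\alpha}\le\frac{\alpha r_t}8 .$$

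As $m_1/m_0\le3$, the posterior probability of symbol 1 is at most $\alpha r_t/2$. Hence

$$\eta\le r_t\le\eta+\alpha r_t/2+10\zeta\eta .$$

With $\gamma=\alpha+\zeta\le2$, this gives $r_t=\eta e^{O(\gamma)}$ and $1-r_t=(1-\eta)e^{O(\gamma)}$. Type 1 is symmetric.

*The weights.* Let $\Pi_i$ be the total weight of type $i$. Computing $p_0(Y=1)$ from the inputs and from the clusters shows that $\Pi_i-m_i$ is both $O(\gamma)$ and $o(1)$. So $\log\Pi_i=\log m_i+O(\gamma)$.

Let $t_i$ be the heaviest cluster of type $i$. If $\alpha\le\frac12$, it is the only one, by Lemma 2. If $\alpha>\frac12$, its weight is at least $\Pi_i/3$, and $\log3=O(\gamma)$.

Thus $s_{t_i}(u_*)\le s_*+O(\gamma)$, while every cluster has $s_t(u_*)\ge s_*-O(\gamma)$. Finally, $G_*\ge\min_ts_t(u_*)-\alpha\log3$ and $o_{t_1}-o_{t_0}=2R-O(1)$. ∎

### 8.3 Hiding the side of the boundary

**Lemma 5.** *There are $c_0\in(0,1]$ and $R_0\ge8$, depending only on $\beta$, with the following property. Let $\alpha\in[0,1]$, $R\ge R_0$ and $0<\delta\le\frac18$. Suppose a marginal $\mu$ can be split as above, with*

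$$me^{(1+\beta)R}\le c_0\min\{1,\alpha+R\delta\},\qquad n\mu_x\delta^2\le c_0\quad(x\in S).\tag{11}$$

*Then*

$$\mathcal E^*_\alpha(n,\mu)\ge c\,\frac{m(R\delta)^2}{\alpha+R\delta}-\frac\beta{\sqrt n}.$$

*Proof.* By Lemma 2, the excess of any encoder at $\alpha$ is at most its excess at $0$ plus $\alpha\log N$. So the case $\alpha=0$ follows by a limit, and we assume $\alpha>0$.

Draw independent uniform signs $Z_x$, and let $p_Z$ have $u_x=u_*+\delta Z_x$ on $S$. For $R_0$ large, $u_*\in[\frac38,\frac58]$. Put

$$g=\beta R\delta,\qquad Q=\frac{mg^2}{\alpha+g}.$$

*What knowing the signs is worth.* Use the codebook of Lemma 4, and write $q_t=q_\theta(t|u_*)$ and $\nu=g/\alpha$. For $c_0\le1/(4C_1)$, that lemma and (11) give $q_{t_0}q_{t_1}\ge c_1e^{-\nu/2}$, where $c_1=e^{-2C_1-1/2}$. By (2),

$$\begin{aligned}G_\theta(u_*)-\frac{G_\theta(u_*+\delta)+G_\theta(u_*-\delta)}2&=\frac\alpha2\log\sum_{t,t'}q_tq_{t'}\cosh\frac{\beta\delta(o_t-o_{t'})}\alpha\\&\ge\frac\alpha2\log\big[1+2c_1e^{-\nu/2}(\cosh\nu-1)\big].\end{aligned}$$

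The last logarithm is positive and continuous for $\nu>0$. It is asymptotic to $c_1\nu^2$ at zero and to $\nu/2$ at infinity. It is therefore at least a constant times $\nu^2/(1+\nu)$. By (3),

$$\mathbb EV(p_Z)\le V(p_0)-c_2Q,\tag{12}$$

where $c_2>0$ depends only on $C_1$.

*What the sample is worth.* Let $b_x$ be the posterior mean of $Z_x$, and let $p_b$ be the posterior mean source. Given the sampled inputs, the $b_x$ are independent with mean zero. By Pinsker's inequality, and by bounding relative entropy by $\chi^2$ divergence,

$$\mathbb Eb_x^2\le2I(Z_x;\text{sample})\le\frac{2n\mu_x\delta^2}{u_*(1-u_*)}\le9c_0 .$$

Condition on the sample and the learner's output $\hat q$. Only $H(Y|T)$ depends on the signs, so the posterior mean of $J(\hat q;p_Z)$ is $J(\hat q;p_b)-\beta I(Z;Y|T)$. Moreover $I(Z;Y|T)\le I(Z;Y|X)\le6m\delta^2$, again by the $\chi^2$ bound. Hence

$$\mathbb EJ(\hat q;p_Z)\ge\mathbb EV(p_b)-6\beta m\delta^2 .\tag{13}$$

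The codebook of an optimal encoder for $p_b$ has decoders in $[\eta,1-\eta]$. So its function $G$ satisfies $|G'|\le\beta R$ and $|G''|\le\beta^2R^2/\alpha$. Using this codebook for $p_0$ in (3) gives

$$V(p_0)-V(p_b)\le\min\Big\{g\sum_S\mu_x|b_x|,\ \ g\Big|\sum_S\mu_xb_x\Big|+\frac{g^2}{2\alpha}\sum_S\mu_xb_x^2\Big\}.$$

The $b_x$ are uncorrelated and bounded by 1. So (11) gives $g\,\mathbb E|\sum_S\mu_xb_x|\le\beta R\sqrt{m/n}\le\beta/\sqrt n$. Therefore

$$\mathbb EV(p_b)\ge V(p_0)-9\sqrt{c_0}\,Q-\beta/\sqrt n .\tag{14}$$

Finally, $6\beta m\delta^2\le12Q/R$. Combining (12)–(14), the average excess is at least

$$\big(c_2-9\sqrt{c_0}-12/R\big)Q-\beta/\sqrt n .$$

Taking $c_0$ small and $R_0$ large finishes the proof. ∎

### 8.4 Choosing the parameters

**Theorem 1.** With $z=a^3/\varepsilon$ and a small constant $c'$, take

$$R=R_0+\frac{\log z}{2(1+\beta)},\qquad\delta=\frac aR,\qquad m=\frac{c'\varepsilon R^2}{a^2}.$$

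Let $S$ consist of $N-2$ equally likely symbols, and let $A_0,A_1$ be single symbols of mass $(1-m)/2$. Then

$$n\mu_x\delta^2\le3c'\quad(x\in S),\qquad me^{(1+\beta)R}=c'aR^2e^{(1+\beta)R_0}z^{-1/2}\le Cc'a .$$

For small $c'$, both (11) and $m\le\frac12$ hold. Since $R\delta=a\ge\alpha$, Lemma 5 gives the lower bound $cma-\beta/\sqrt n\ge c\Psi-\beta/\sqrt n$. ∎

**Theorem 2.** Fix $k\ge1$ with $F(k)>0$. Take

$$R=R_0,\qquad\delta=\min\{\tfrac18,\sqrt{c_0}\}\,k^{-1/2},\qquad\bar m=c'(\alpha+k^{-1/2}).$$

Choose the constant $c'$ so that $\bar m\le\frac14$ and every $m\le\bar m$ satisfies the first condition of (11).

If $k/n>\bar m$, then $k\ge cn^{2/3}$. The $k$-th term in $\Gamma$ is then at most $1/k\le Cn^{-1/2}$, and there is nothing to prove.

Otherwise, each symbol with $n\mu_x\le k$ has mass at most $\bar m$. Among these symbols we can therefore choose a set $S$ with

$$\min\{F(k),\bar m/2\}\le m\le\bar m .$$

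The remaining mass is at least $\frac34$ and has atoms of size at most $\frac14$. So it splits into sets $A_0,A_1$ of mass at least $\frac14$ each. Lemma 5 gives

$$\mathcal E^*_\alpha(n,\mu)+\frac\beta{\sqrt n}\ge\frac ck\min\Big\{\frac{F(k)}{\alpha+k^{-1/2}},\,1\Big\}\ge\frac{c\,F(k)}{k(\alpha+k^{-1/2}+F(k))} .$$

Taking the supremum over $k$ completes the proof. ∎
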